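\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[top=3cm,bottom=3cm,left=2.3cm,right=2.3cm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\pp}{\mathbf P}
\newcommand{\ee}{\mathbf E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\one}{\mathbf 1}
\newcommand{\smax}{s_0^{\max}}
\begin{document}
\title{On the Strike Window of American Puts with Interactive Volatility}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider an American put of finite maturity on an asset whose drift is the interest rate $\alpha>0$ and whose volatility rises permanently from $\sigma_0$ to $\sigma_1$ when its price first falls to a given level. The continuation region is disconnected for an interval of strikes. We prove that the logarithmic width of this interval is an increasing function of the time to maturity if and only if $\sigma_0\sigma_1\le2\alpha$. Otherwise, the interval is wider for all sufficiently long-dated puts than for the perpetual put. When $\sigma_0\sigma_1=2\alpha$, a reflection principle gives the interval, and the value and exercise rule for every strike in it, in terms of two Black--Scholes puts. One ingredient concerns the classical put without dividends: we find a necessary and sufficient condition for one logarithmic exercise boundary to move at least as fast as another, in units of volatility, at every maturity.
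\end{abstract}

\noindent{\large KEY WORDS}\hspace{0.4cm}
optimal stopping, American option, interactive volatility, exercise boundary, maximum principle

\vspace{10pt}
\noindent{\it Mathematics Subject Classification (2020)}: Primary 60G40; Secondary 91G20, 35R35

\section{Introduction and Results}

This paper answers a question about American puts of finite maturity which arises from a trading problem of Assing and Zhao, \cite{AZ}.

Those authors model the leverage effect by letting the volatility of an asset rise from $\sigma_0$ to $\sigma_1$ when its price falls to a critical level $s_0$, and they call this \emph{interactive volatility}. Each of the two regimes has its own exercise level for a perpetual put, $b_0$ and $b_1$ respectively. The surprise in \cite{AZ} is that the continuation region can be disconnected. If $s_0$ lies between $b_1$ and a certain level $\smax<b_0$, then the holder waits above $b_0$, exercises on an interval $[b_*,b_0]$, and waits again below $b_*$, where the rise in volatility is close at hand. The condition $b_1<s_0<\smax$ is part of the recipe for choosing a strike in \cite[Section 3.1]{AZ}, and the perpetual put is proposed there as a benchmark for the puts on the market.

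We call the set of strikes which produce a disconnected continuation region the \emph{strike window}, and we ask how it depends on the maturity. The window closes at expiry, where both exercise levels tend to the strike, and a longer life gives the higher volatility more time to act. So one expects the window to widen with the time to maturity, and the perpetual put to have the widest one. This turns out to be true precisely when $\sigma_0\sigma_1$ is at most twice the interest rate.

We use the following version of the model:
\begin{itemize}
\item the interest rate is a constant $\alpha>0$, and the asset pays no dividends;
\item the volatility is $\sigma_0>0$ until the time $\zeta$ at which the price first falls to $s_0$;
\item from then on, the volatility is $\sigma_1>\sigma_0$.
\end{itemize}
Thus, with a Brownian motion $B$,
\[
\mathrm dS_v=\alpha S_v\dd v+\big(\sigma_0\one_{\{v<\zeta\}}+\sigma_1\one_{\{v\ge\zeta\}}\big)S_v\dd B_v,\qquad S_0=s>s_0 .
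\]
For a put with strike $K$ and time to maturity $t$, the value and the continuation region are
\[
V(t,s)=\sup_{\tau\le t}\ee_s[e^{-\alpha\tau}(K-S_\tau)^+],\qquad
\mathcal C(t)=\{s>s_0:V(t,s)>(K-s)^+\},
\]
where $\tau$ runs over stopping times.

\begin{remark}\label{model}
In \cite{AZ}, the drifts $\mu_0,\mu_1$ of the two regimes express a trader's opinion, and the trade ends at an exponential time of rate $\lambda$ after $\zeta$. Here the trade ends when the put expires, and we work under the pricing measure. In their notation, we assume $\mu_0=\mu_1=\alpha$ and $\lambda=0$. We make no claims for other values of these parameters.
\end{remark}

We first recall what is known for constant volatility. For part (i) see \cite[Section 25]{PS}, and for parts (ii) and (iii) see \cite{CC,CCJZ} and also \cite{BX}.

\begin{theorem}\label{known}
Let $P(t,s)$ be the value of the American put in the Black--Scholes model with interest rate $\alpha>0$, volatility $\sigma>0$ and no dividends.
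\begin{itemize}
\item[(i)] $P$ is continuous, non-decreasing in $t$, and convex and non-increasing in $s$. For $t>0$, it equals $(K-s)^+$ exactly when $s\le b(t)$, where $b$ decreases strictly from $b(0+)=K$ to $b(\infty)=2\alpha K/(2\alpha+\sigma^2)$. For $s\ge b(\infty)$, its limit as $t\to\infty$ is $P(\infty,s)=(K-b(\infty))(s/b(\infty))^{-2\alpha/\sigma^2}$.
\item[(ii)] $b$ is $C^\infty$ on $(0,\infty)$, and the restriction of $P$ to $\{t>0,\,s\ge b(t)\}$ is $C^\infty$. It satisfies
\[
\partial_tP=\tfrac12\sigma^2s^2\partial_s^2P+\alpha s\partial_sP-\alpha P,\qquad \partial_sP(t,b(t))=-1 .
\]
\item[(iii)] $\log^2(b(t)/K)=-\sigma^2t\,[\log(8\pi\alpha^2t/\sigma^2)+o(1)]$ as $t\downarrow0$.
\end{itemize}
\end{theorem}

We write $P_i$ and $b_i$ for $P$ and $b$ when $\sigma=\sigma_i$. Our main result is the following.

\begin{theorem}\label{main}
In the above model, let $\alpha>0$ and $0<\sigma_0<\sigma_1$.
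\begin{itemize}
\item[(i)] For each $t>0$, there is a level $\smax(t)\in(b_1(t),b_0(t))$ such that $\mathcal C(t)$ is disconnected if and only if $b_1(t)<s_0\le\smax(t)$. In this case,
\[
\mathcal C(t)=(s_0,b_*(t))\cup(b_0(t),\infty)\quad\text{for some }b_*(t)\in(s_0,b_0(t)].
\]
Both $b_1(t)$ and $\smax(t)$ are proportional to $K$. Hence, for fixed $s_0$, the strike window is an interval $[K_-(t),K_+(t))$ of logarithmic width
\[
\omega(t)=\log\frac{K_+(t)}{K_-(t)}=\log\frac{\smax(t)}{b_1(t)} .
\]
As $t\to\infty$, $\smax(t)$ tends to the unique root $\smax(\infty)\in(b_1(\infty),b_0(\infty))$ of
\begin{equation}\label{perp}
P_1(\infty,s_0)=(K-b_0(\infty))\big(s_0/b_0(\infty)\big)^{-2\alpha/\sigma_0^2},
\end{equation}
and so $\omega(t)$ tends to a limit $\omega(\infty)$.

\item[(ii)] For each $t>0$, there is $\vartheta\in[0,1]$ such that
\[
\omega(t)=\frac{\sigma_1}{\sigma_0+\sigma_1}\log\frac{b_0(t)}{b_1(t)}+\vartheta\Big(\alpha-\frac{\sigma_0\sigma_1}2\Big)t .
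\]
If $\sigma_0\sigma_1=2\alpha$ and $b_1(t)<s_0\le\smax(t)$, then $b_*(t)=s_0(s_0/b_1(t))^{\sigma_0/\sigma_1}$ and
\[
V(t,s)=P_0(t,s)+P_1(t,\hat s)-(K-\hat s),\qquad\text{where }\hat s=s_0(s_0/s)^{\sigma_1/\sigma_0}.
\]

\item[(iii)] If $\sigma_0\sigma_1\le2\alpha$, then $\omega$ is strictly increasing on $(0,\infty)$. In particular, $\omega(t)<\omega(\infty)$ for all $t$.

\item[(iv)] If $\sigma_0\sigma_1>2\alpha$, then $\omega(t)>\omega(\infty)$ for all sufficiently large $t$. The excess is unbounded as $\alpha\downarrow0$: one always has $\omega(\infty)<2\log(\sigma_1/\sigma_0)$, whereas, for fixed $t,\sigma_0,\sigma_1$,
\[
\omega(t)\sim\frac{\sigma_1(\sigma_1-\sigma_0)}{\sigma_0+\sigma_1}\sqrt{2t\log(1/\alpha)}\qquad\text{as }\alpha\downarrow0 .
\]
\end{itemize}
\end{theorem}

Part (iii) depends on a comparison theorem for the classical put. Here the interest rates may differ, and the volatilities need not be ordered.

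\begin{theorem}\label{speed}
Let $b_0,b_1$ be the boundaries of Theorem \ref{known} for any positive parameters $(\alpha_0,\sigma_0)$ and $(\alpha_1,\sigma_1)$. Then
\begin{equation}\label{faster}
\frac{|b_1'(t)|}{\sigma_1b_1(t)}\ \ge\ \frac{|b_0'(t)|}{\sigma_0b_0(t)}\qquad\text{for all }t>0
\end{equation}
if and only if
\begin{equation}\label{cond}
\frac{\alpha_1}{\sigma_1}\le\frac{\alpha_0}{\sigma_0}
\qquad\text{and}\qquad
\frac{\alpha_1}{\sigma_1}+\frac{\sigma_1}2\le\frac{\alpha_0}{\sigma_0}+\frac{\sigma_0}2 .
\end{equation}
If $\alpha_0=\alpha_1=\alpha$ and $\sigma_0<\sigma_1$, then $b_0(t)/b_1(t)$ is strictly increasing when $\sigma_0\sigma_1\le2\alpha$, and it exceeds its limit for all large $t$ when $\sigma_0\sigma_1>2\alpha$.
\end{theorem}

\begin{remark}
\begin{itemize}
\item[(i)] The new results are parts (ii)--(iv) of Theorem \ref{main}, and Theorem \ref{speed}. Part (i) is preparatory. It carries the picture of \cite{AZ} over to finite maturity, and \eqref{perp} is the equation which defines $\smax$ in \cite[Section 3]{AZ}. Perpetual options in related models, with coefficients depending on the running maximum and the drawdown, were studied by Gapeev/Rodosthenous, \cite{GR}.

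\item[(ii)] The constant $2\alpha$ comes from a symmetry. The process $\sigma^{-1}\log S$ has drift $\alpha/\sigma-\sigma/2$, and this drift changes sign when $\sigma$ is replaced by $2\alpha/\sigma$. So, if $\sigma_0\sigma_1=2\alpha$, the first regime above $s_0$ is the mirror image of the second regime below $s_0$. Reflection at a barrier within a single Black--Scholes model is familiar from static hedging, see \cite{CEG}. Here it relates two volatilities and two free boundaries.

\item[(iii)] The closest results to Theorem \ref{speed} that we know concern one variable at a time. The put price, and with it the boundary, is monotone in the volatility, see Ekstr\"om, \cite{E1}. The logarithm of the boundary is convex in time, by Ekstr\"om, \cite{E2}, and Chen/Chadam/Jiang/Zheng, \cite{CCJZ}. Its behaviour for small and for large $t$ is described in \cite{CC,CCJZ} and \cite{CCC,XESZ}. These asymptotics explain why the two conditions in \eqref{cond} are necessary. The content of Theorem \ref{speed} is that they suffice at every maturity in between.

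\item[(iv)] Several tools are borrowed. Regarding the slope of a solution as a function of its height is a standard device for travelling fronts, see Fife/McLeod, \cite{FM}. The determinant in Lemma \ref{ratios} is that of Karlin/McGregor, \cite{KM}. Quotients of derivatives of the put price also drive the convexity proofs in \cite{E2,CCJZ}, and a related log-concavity property is due to Ekstr\"om/Tysk, \cite{ET}. The rate in Lemma \ref{asym}(i) is known, see \cite{CCC,XESZ}; we include a short proof.
\end{itemize}
\end{remark}

\section{Proofs}

For a Black--Scholes model with parameters $\alpha,\sigma$, we set
\[
a=\frac\alpha\sigma,\qquad c=\frac\sigma2,\qquad \nu=a-c,\qquad \rho=\alpha+\frac{\nu^2}2=\frac{(a+c)^2}2 .
\]
We use the coordinate $x=\sigma^{-1}\log(s/K)$, in which the price is a Brownian motion with drift $\nu$ and the boundary is $\xi(t)=\sigma^{-1}\log(b(t)/K)$. As functions of $(t,x)$, define
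\[
W=P+s-K,\qquad q=\partial_tP,\qquad u=(P-s\partial_sP)/K .
\]
By Theorem \ref{known}, $W$ is non-negative, non-decreasing in both variables, $C^1$ for $t>0$, and zero exactly for $x\le\xi(t)$. On $\{x>\xi(t)\}$, each of $q$, $u$ and $\partial_xW$ solves
\begin{equation}\label{lin}
\partial_tg=\tfrac12\partial_x^2g+\nu\partial_xg-\alpha g ,
\end{equation}
with boundary values $0$, $1$ and $0$, respectively. The equation for $P$ can be written there as
\begin{equation}\label{qu}
q=-cK(\partial_xu+2au).
\end{equation}
Three lemmas on these functions are proved in the Appendix, independently of this section. A subscript $i$ refers to the model with volatility $\sigma_i$. In the setting of Theorem \ref{main}, we also put
\[
G(t)=\log\frac{b_0(t)}{b_1(t)},\qquad
\kappa=\nu_0+\nu_1=\frac{\sigma_0+\sigma_1}{\sigma_0\sigma_1}\Big(\alpha-\frac{\sigma_0\sigma_1}2\Big).
\]
Since $\nu_0>\nu_1$, the difference $\rho_0-\rho_1=\kappa(\nu_0-\nu_1)/2$ has the sign of $2\alpha-\sigma_0\sigma_1$.

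\subsection{Proof of Theorem \ref{main} (i)}

We begin with an auxiliary problem, in which one pays interest on $K$ while waiting for a reward at the critical level. Let $X_v=w+\nu_0v+B_v$ with $w\ge0$. For $w=\sigma_0^{-1}\log(s/s_0)$, we have $S=s_0e^{\sigma_0X}$ up to time $\zeta$, which is the first zero of $X$.

Call $f:\R\to[0,\infty)$ a \emph{reward} if it is continuous, bounded, non-decreasing, and zero on $(-\infty,0]$. For a reward $f$, define $R_f$ by
\begin{equation}\label{R}
K+R_f(t,w)=\sup_\tau\ee\big[e^{-\alpha(\tau\wedge\zeta)}\big(K+f(t-\zeta)\one_{\{\zeta\le\tau\}}\big)\big].
\end{equation}
We also need the function
\[
\Psi(z)=K\,\frac{c_0e^{2a_0z}+a_0e^{-2c_0z}}{a_0+c_0}-K,\qquad z\ge0,
\]
which satisfies $\Psi(0)=\Psi'(0)=0$, $\Psi'>0$ on $(0,\infty)$, and $\Psi(\infty)=\infty$.

\begin{lemma}\label{aux}
\begin{itemize}
\item[(a)] $R_f$ is continuous, non-negative, non-decreasing in $t$ and in $f$, and non-increasing in $w$.
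\item[(b)] There is a non-decreasing function $h_f:\R\to[0,\infty)$ such that $R_f(t,w)>0$ exactly when $w<h_f(t)$. We have $h_f(t)>0$ if and only if $f(t)>0$, and $h_f(t)\uparrow\Psi^{-1}(f(\infty))$ as $t\to\infty$.
\item[(c)] If $\tilde f\le f+\varepsilon$ on $(-\infty,t]$, then $h_{\tilde f}(t)\le h_f(t)+\Psi^{-1}(\varepsilon)$.
\end{itemize}
\end{lemma}

\begin{proof}
Taking $\tau=0$ gives $R_f\ge0$, and clearly $R_f(t,w)\le f(t)=R_f(t,0)$. Monotonicity in $t$ and in $f$ is immediate. Moreover, $g=R_f(\cdot,w)$ inherits the modulus of continuity of $f$, so it is a reward. The strong Markov property at the first visit to $w$ gives
\begin{equation}\label{flow}
R_f(t,w+z)=R_g(t,z),\qquad z\ge0 .
\end{equation}
The right-hand side is at most $g(t)$. Taking $\tau=\zeta$ shows that it tends to $g(t)$ as $z\downarrow0$, uniformly in $t$ and $w$. This proves (a).

If $f$ is replaced by a constant $\varepsilon$ in \eqref{R}, then the supremum is $K+\Psi((\Psi^{-1}(\varepsilon)-w)^+)$. This follows from It\^o's formula: the function is $C^1$, and $\frac12\partial_w^2+\nu_0\partial_w-\alpha$ maps it to $0$ for $w<\Psi^{-1}(\varepsilon)$ and to $-\alpha K$ for $w>\Psi^{-1}(\varepsilon)$. Hence $h_f(t)\le\Psi^{-1}(f(t))$. Monotone convergence gives $R_f(t,w)\uparrow\Psi((\Psi^{-1}(f(\infty))-w)^+)$ as $t\to\infty$, and (b) follows.

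Under the assumption of (c), $R_{\tilde f}(t,h_f(t))\le\varepsilon$. Apply \eqref{flow} to $\tilde f$ with $w=h_f(t)$, and use $h_g(t)\le\Psi^{-1}(g(t))$.
\end{proof}

The value $R_f$ is continuous and the gain in \eqref{R} is upper semi-continuous. So, by the general theory \cite[Section 2.2]{PS}, the process $e^{-\alpha v}(K+R_f(t-v,X_v))$, stopped at $\zeta$, is a supermartingale, and
\begin{equation}\label{taustar}
\tau^*=\inf\{v\ge0:X_v\ge h_f(t-v)\}
\end{equation}
is optimal.

We return to the put. In a Black--Scholes model, $N_v=e^{-\alpha v}S_v$ is a driftless geometric Brownian motion, and
\begin{equation}\label{N}
P(t,s)=\sup_{\tau\le t}\ee_s(Ke^{-\alpha\tau}-N_\tau)^+ .
\end{equation}
A linear time change therefore gives $P_1(t,\cdot)\ge P_0(t\sigma_1^2/\sigma_0^2,\cdot)$. Thus $P_1\ge P_0$ and $b_1(t)<b_0(t)$. By the strong Markov property,
\[
V(t,s)=\sup_{\tau\le t}\ee_s\big[e^{-\alpha\tau}(K-S_\tau)^+\one_{\{\tau<\zeta\}}+e^{-\alpha\zeta}P_1(t-\zeta,s_0)\one_{\{\zeta\le\tau\}}\big].
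\]
Replacing $P_1$ by $P_0$ on the right gives $P_0(t,s)$, so $V\ge P_0$. In particular, $\mathcal C(t)=(s_0,\infty)$ if $s_0\ge b_0(t)$.

From now on let $s_0<K$, and put
\[
x_0=\sigma_1^{-1}\log(s_0/K),\qquad f=W_1(\cdot,x_0),\qquad b_*(t)=s_0e^{\sigma_0h_f(t)} .
\]
Extended by zero to negative times, $f$ is a reward, and $f(t)>0$ exactly when $s_0>b_1(t)$. Since $e^{-\alpha v}S_v$ is a martingale,
\begin{equation}\label{Vs}
V(t,s)+s=\sup_{\tau\le t}\ee_s\big[e^{-\alpha(\tau\wedge\zeta)}\big(K+f(t-\zeta)\one_{\{\zeta\le\tau\}}+(S_\tau-K)^+\one_{\{\tau<\zeta\}}\big)\big].
\end{equation}
Nothing is gained in \eqref{R} by waiting beyond time $t$. Hence, with $w=\sigma_0^{-1}\log(s/s_0)$,
\begin{equation}\label{lower}
V(t,s)\ge\max\{P_0(t,s),\,K-s+R_f(t,w)\}.
\end{equation}
If $b_*(t)>b_0(t)$, this shows that $\mathcal C(t)=(s_0,\infty)$. In the remaining case, we claim that
\begin{equation}\label{sum}
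V(t,s)=P_0(t,s)+R_f(t,w)\qquad\text{if }b_*(t)\le b_0(t).
\end{equation}

Suppose first that $b_*(t)<b_0(t)$. For $t'\le t$, the function $Q(t',s)=P_0(t',s)+s+R_f(t',w)$ equals $K+R_f$ for $s\le b_0(t)$, and it equals $P_0+s$ for $s\ge b_*(t)$. So $e^{-\alpha v}Q(t-v,S_v)$, stopped at $\zeta$, is a supermartingale while $S$ stays in either of two overlapping intervals. A continuous path crosses the overlap only finitely often before time $t$. The process is therefore a non-negative local supermartingale, and hence a supermartingale. As $Q$ dominates the gain in \eqref{Vs}, we get $V+s\le Q$. The reverse inequality is \eqref{lower}.

If $b_*(t)=b_0(t)$, then $b_*(t')<b_0(t')$ for $t'<t$, and we let $t'\uparrow t$. Here $V(t',s)\uparrow V(t,s)$, as one sees by replacing $\tau$ with $\tau\wedge t'$. This proves \eqref{sum}.

It follows that $\mathcal C(t)$ is disconnected exactly when $s_0<b_*(t)\le b_0(t)$, and that it then has the stated form. Write
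\[
s_0=b_1(t)e^{\sigma_1\ell},\qquad \Lambda(t,\ell)=h_f(t),\qquad 0\le\ell<-\xi_1(t).
\]
By Lemma \ref{aux}, $\Lambda(t,\cdot)$ is continuous and non-decreasing, and it vanishes only at $\ell=0$. The condition $b_*(t)\le b_0(t)$ reads $\sigma_1\ell+\sigma_0\Lambda(t,\ell)\le G(t)$. It is therefore equivalent to $\ell\le\ell(t)$, where $\ell(t)\in(0,G(t)/\sigma_1)$ is the unique root of
\begin{equation}\label{root}
\sigma_1\ell+\sigma_0\Lambda(t,\ell)=G(t).
\end{equation}
This gives $\smax(t)=b_1(t)e^{\sigma_1\ell(t)}$ and $\omega(t)=\sigma_1\ell(t)$. Proportionality to $K$ holds because $V$ is homogeneous in $(s,s_0,K)$.

It remains to let $t\to\infty$. By Lemma \ref{aux}(b), for fixed $s_0$,
\[
b_*(t)\ \uparrow\ \Theta(s_0)=s_0\exp\big(\sigma_0\Psi^{-1}(P_1(\infty,s_0)+s_0-K)\big).
\]
The function $\Theta$ is continuous and strictly increasing on $(0,K)$. It equals $s_0$ for $s_0\le b_1(\infty)$, and it is smooth and larger than $s_0$ for $s_0>b_1(\infty)$. So $\Theta(s_0)=b_0(\infty)$ has a unique root $\smax(\infty)$, which lies in $(b_1(\infty),b_0(\infty))$. Inserting the formula for $\Psi$ turns this equation into \eqref{perp}. Since $b_*(t)=b_0(t)$ when $s_0=\smax(t)$,
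\begin{equation}\label{Theta}
\Theta(\smax(t))-\Theta(\smax(\infty))\ \ge\ b_0(t)-b_0(\infty)>0 .
\end{equation}
Thus $\smax(t)>\smax(\infty)$. On the other hand, if $\smax(\infty)<s_0<K$, then $b_*(t)>b_0(t)$, and hence $\smax(t)<s_0$, for all large $t$. So $\smax(t)\to\smax(\infty)$.

\subsection{Proof of Theorem \ref{main} (ii)}

Keep $x_0$ and $f$ as above, and let $k(t)=x_0-\xi_1(t)$. This is the distance from the critical level down to the boundary of the second regime.

\begin{lemma}\label{mirror}
If $k(t)\ge0$, then $k(t)-\kappa^+t\le h_f(t)\le k(t)+\kappa^-t$, where $\kappa^\pm=\max(\pm\kappa,0)$. If in addition $\kappa=0$, then $R_f(t,w)=W_1(t,x_0-w)$.
\end{lemma}

\begin{proof}
For $d\in\R$ and $0\le t'\le t$, set $U(t',w)=W_1(t',x_0-w-\kappa t'+d)$. Along $(t-v,X_v)$, the second argument of $W_1$ is a Brownian motion with drift $\kappa-\nu_0=\nu_1$. Since $K+W_1=P_1+s$, the process $e^{-\alpha v}(K+U(t-v,X_v))$, $v\le t$, is a supermartingale, and it is a martingale until $U$ first vanishes.

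For $d=\kappa^+t$, we have $U(t',0)\ge f(t')$ and $U\ge0$. Optional sampling gives $R_f(t,\cdot)\le U(t,\cdot)$, and $U(t,w)$ vanishes for $w\ge k(t)+\kappa^-t$.

For $d=-\kappa^-t$, we have $U(t',0)\le f(t')$, and $U(0,w)=0$ for $w\ge0$. Using the first zero of $U(t-v,X_v)$ as the stopping time in \eqref{R} gives $R_f(t,\cdot)\ge U(t,\cdot)$, and $U(t,w)$ is positive for $w<k(t)-\kappa^+t$.

If $\kappa=0$, the two choices of $U$ coincide.
\end{proof}

The lemma says that $\Lambda(t,\ell)=\ell-\vartheta\kappa t$ for some $\vartheta\in[0,1]$. Inserting this into \eqref{root} gives $(\sigma_0+\sigma_1)\ell(t)=G(t)+\sigma_0\vartheta\kappa t$, which is the formula for $\omega(t)$. For $\kappa=0$, the formulae for $b_*$ and $V$ follow from the lemma and \eqref{sum}.

\subsection{Proof of Theorem \ref{speed}}

Inequality \eqref{faster} means $-\xi_1'\ge-\xi_0'$, and \eqref{cond} means $a_1\le a_0$ and $a_1+c_1\le a_0+c_0$.

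Suppose that \eqref{faster} holds. Integrating from $0$ gives $|\xi_1|\ge|\xi_0|$, so $a_1\le a_0$ by Theorem \ref{known}(iii). Integrating to $\infty$ gives $\xi_1(t)-\xi_1(\infty)\ge\xi_0(t)-\xi_0(\infty)$, so $\rho_1\le\rho_0$ by Lemma \ref{asym}(i). Hence \eqref{cond} is necessary.

For sufficiency, we transform a single Black--Scholes problem so that its boundary becomes fixed. Put $\eta=-(\log u)/(2a)$. By \eqref{lin} and \eqref{qu},
\begin{equation}\label{eta}
\partial_t\eta=\tfrac12\partial_x^2\eta-a(\partial_x\eta)^2+\nu\partial_x\eta+c,
\qquad
\partial_x\eta=1+\frac q{\alpha Ku}\ \ge1 .
\end{equation}
So $\eta(t,\cdot)$ maps $[\xi(t),\infty)$ diffeomorphically onto $[0,\infty)$, and it is convex by Lemma \ref{ratios}. Define a smooth function $H$ on $(0,\infty)\times[0,\infty)$ by
\[
H(t,\eta(t,x))=\partial_x\eta(t,x).
\]

\begin{lemma}\label{hod}
The function $H=H(t,z)$ satisfies $H(t,0)=1$, $\partial_zH\ge0$ and
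\begin{equation}\label{H}
\partial_tH=\tfrac12H^2\partial_z^2H-(aH^2+c)\,\partial_zH,\qquad -\xi'(t)=\tfrac12\partial_zH(t,0).
\end{equation}
Furthermore, $H(t,z)\sim\sqrt{z/(at)}$ as $z\to\infty$, locally uniformly in $t>0$, and
\begin{equation}\label{Hlow}
H(t,z)\ge\frac z{|\xi(t)|+|\nu|t+2\sqrt{atz}} .
\end{equation}
\end{lemma}

\begin{proof}
The first two properties follow from \eqref{eta} and convexity. By \eqref{eta}, $\partial_t\eta=J(t,\eta)$ with $J=\frac12H\partial_zH-aH^2+\nu H+c$. Computing $\partial_t\partial_x\eta$ in both orders gives $\partial_tH+J\partial_zH=H\partial_zJ$, which simplifies to the equation in \eqref{H}. Differentiating $\eta(t,\xi(t))=0$ gives $-\xi'(t)=J(t,0)=\frac12\partial_zH(t,0)$.

By Lemma \ref{bounds}(iii), $\eta\sim x^2/(4at)$ as $x\to\infty$, locally uniformly in $t$. By convexity, $\partial_x\eta$ lies between the difference quotients of $\eta$ over $[(1-\delta)x,x]$ and $[x,(1+\delta)x]$. Hence $\partial_x\eta\sim x/(2at)\sim\sqrt{\eta/(at)}$, again locally uniformly. Convexity also gives $\partial_x\eta\ge\eta/(x-\xi(t))$, and $x\le|\nu|t+2\sqrt{at\eta}$ by Lemma \ref{bounds}(iii). This is \eqref{Hlow}.
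\end{proof}

Now assume \eqref{cond}, fix $\varepsilon,T>0$, and consider
\[
D(t,z)=H_0(t+\varepsilon,z)-H_1(t,z),\qquad 0<t\le T,\ z\ge0 .
\]
We show that $D\le0$.

By Lemma \ref{hod}, there is $C$ such that $H_0(t+\varepsilon,z)\le1+C\sqrt z$ on $[0,T]\times[0,\infty)$. As $H_1\ge1$, we get $D\le C\sqrt z$. For any $\delta>0$, \eqref{Hlow} shows that $H_1(t,z)/\sqrt z\to\infty$ as $t\downarrow0$, uniformly in $z\ge\delta$. So $D<0$ for $z\ge\delta$ and small $t$, and therefore $\sup_zD^+(t,z)\to0$ as $t\downarrow0$. For $t$ bounded away from $0$, the asymptotics in Lemma \ref{hod} and $a_1t<a_0(t+\varepsilon)$ give $D<0$ for large $z$. Altogether, there is $z_1$ such that $D<0$ on $(0,T]\times[z_1,\infty)$.

Choose $n$ larger than the maximum of $H_0|\partial_z^2H_0|$ on $[\varepsilon,T+\varepsilon]\times[0,z_1]$. If $D$ is positive somewhere, then $e^{-nt}D$ attains a positive maximum at a point of $(0,T]\times(0,z_1)$. There we have $\partial_tD\ge nD$, $\partial_zD=0$, $\partial_z^2D\le0$ and $1\le H_1<H_0$, where $H_0$ is evaluated at time $t+\varepsilon$. By \eqref{H},
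\[
\partial_tD=\tfrac12H_1^2\partial_z^2D+\tfrac12(H_0^2-H_1^2)\partial_z^2H_0-\big[a_0H_0^2+c_0-a_1H_1^2-c_1\big]\partial_zH_0 .
\]
By \eqref{cond}, the square bracket is at least $(a_0-a_1)H_1^2+c_0-c_1\ge(a_0+c_0)-(a_1+c_1)\ge0$. Hence $\partial_tD\le H_0|\partial_z^2H_0|D<nD$, a contradiction.

So $D\le0$. Since $D(t,0)=0$, it follows that $\partial_zD(t,0)\le0$, that is, $-\xi_0'(t+\varepsilon)\le-\xi_1'(t)$. Letting $\varepsilon\downarrow0$ proves \eqref{faster}.

Finally, let $\alpha_0=\alpha_1=\alpha$ and $\sigma_0<\sigma_1$. Then \eqref{cond} is equivalent to $\sigma_0\sigma_1\le2\alpha$. In this case
\[
G=\sigma_1(\xi_0-\xi_1)+(\sigma_1-\sigma_0)|\xi_0|
\]
is the sum of a non-decreasing and a strictly increasing function. In the opposite case, $\rho_0<\rho_1$, so Lemma \ref{asym}(i) gives
\begin{equation}\label{small}
b_1(t)-b_1(\infty)=o\big(b_0(t)-b_0(\infty)\big)\qquad\text{as }t\to\infty,
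\end{equation}
and hence $G(t)>G(\infty)$ for all large $t$.

\subsection{Proof of Theorem \ref{main} (iii)}

Let $\sigma_0\sigma_1\le2\alpha$, so that $\kappa\ge0$ and $\rho_0\ge\rho_1$. We have just seen that the right-hand side of \eqref{root} increases strictly with $t$. The left-hand side moves the other way.

\begin{lemma}\label{Lambda}
For $\ell>0$, the function $T\mapsto\Lambda(T,\ell)$ is non-increasing on $\{T:\xi_1(T)+\ell<0\}$.
\end{lemma}

Given this lemma, if $t<t'$ and $\ell=\ell(t)$, then $\sigma_1\ell+\sigma_0\Lambda(t',\ell)\le G(t)<G(t')$. So $\ell(t')>\ell(t)$, which is part (iii).

The difficulty in Lemma \ref{Lambda} is that increasing $T$ lowers the reward for early visits to the critical level and raises it for late ones. We therefore need a comparison principle for boundary data which change sign.

\begin{lemma}\label{compare}
Let $\rho_0\ge\rho_1>0$. Let $h:[t_0,T]\to[0,\infty)$ be non-decreasing and lower semi-continuous, and put $O=\{(t,w):t_0<t\le T,\ 0<w<h(t)\}$. Let $y,z$ be continuous functions of compact support on $[t_0,T]\times[0,\infty)$ which vanish for $t=t_0$ and are smooth in $O$. Suppose that
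\begin{itemize}
\item[(c1)] $\partial_ty=\frac12\partial_w^2y-\rho_0y$ and $\partial_tz=\frac12\partial_w^2z-\rho_1z$ in $O$;
\item[(c2)] $y(t,0)=z(t,0)$, and $y(t,w)=0$ for $w\ge h(t)$;
\item[(c3)] if $z(t,w)<0$, then $z(t,\cdot)<0$ on $[0,w]$.
\end{itemize}
Then $y\le z^+$.
\end{lemma}

\begin{proof}
The set $\Gamma=\{t:z(t,0)\ge0\}$ is compact and contains $t_0$. By (c3), $z(t,\cdot)\ge0$ for $t\in\Gamma$. Put $M(t)=\max_w(y-z)(t,w)$, which is continuous and non-negative.

\emph{Step 1.} We show that, if $t_1<t_2$ and $(t_1,t_2)$ does not meet $\Gamma$, then
\begin{equation}\label{step}
y(t_2,\cdot)\le z^+(t_2,\cdot)+e^{-\rho_0(t_2-t_1)}M(t_1).
\end{equation}
On $[t_1,t_2]$, the functions $\tilde y=e^{\rho_0(t-t_1)}y-M(t_1)$ and $\tilde z=e^{\rho_1(t-t_1)}z$ solve the heat equation in $O$. We have $\tilde y\le\tilde z$ at time $t_1$, and $\tilde y\le0$ for $w\ge h(t)$. Since $z(\cdot,0)\le0$ on $[t_1,t_2]$ and $\rho_0\ge\rho_1$, we also have $\tilde y\le\tilde z\le0$ for $w=0$. Let
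\[
t_3=t_2\wedge\inf\{t\ge t_1:z(t,w)<0\text{ for some }w\ge h(t)\}.
\]
Before $t_3$, we have $\tilde y\le0\le\tilde z$ for $w\ge h(t)$. The maximum principle and continuity give $\tilde y\le\tilde z$ up to and including time $t_3$. If $t_3=t_2$, this implies \eqref{step}.

If $t_3<t_2$, then there are times $t\ge t_3$, arbitrarily close to $t_3$, at which $z(t,\cdot)<0$ on $[0,h(t)]\supseteq[0,h(t_3)]$, by (c3). Hence $z(t_3,\cdot)\le0$ on $[0,h(t_3)]$, and so $\tilde y(t_3,\cdot)\le0$ everywhere. The maximum principle for $\tilde y$ alone gives $\tilde y(t_2,\cdot)\le0$, and \eqref{step} follows again.

\emph{Step 2.} We show that $M=0$ on $\Gamma$. Otherwise, $y-z$ attains a positive maximum over $\Gamma\times[0,\infty)$ at some point $(t^*,w^*)$. There $y>z\ge0$, so the point lies in $O$, and
\[
\partial_t(y-z)=\tfrac12\partial_w^2(y-z)-\rho_0y+\rho_1z<0 .
\]
By maximality, the times just before $t^*$ are not in $\Gamma$. So there is $t_1\in\Gamma$, $t_1<t^*$, such that $(t_1,t^*)$ does not meet $\Gamma$. Then \eqref{step} gives $M(t^*)\le e^{-\rho_0(t^*-t_1)}M(t_1)<M(t^*)$, a contradiction.

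This proves $y\le z^+$ at times in $\Gamma$. For $t_2\notin\Gamma$, apply \eqref{step} with $t_1$ the last point of $\Gamma$ before $t_2$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{Lambda}]
Let $f_T=W_1(\cdot,\xi_1(T)+\ell)$. It suffices to show that, for each fixed $w>0$, the function $r(T)=R_{f_T}(T,w)$ is non-increasing.

In \eqref{R}, $T$ enters only through the reward $W_1(T-\zeta,\xi_1(T)+\ell)$. Extended by zero to negative times, $W_1$ is $C^1$ on $\R\times(-\infty,0)$, because it vanishes near $\{0\}\times(-\infty,0)$. So the reward is $C^1$ in $T$, and its derivative is bounded uniformly in $\zeta$, locally in $T$. Hence $r$ is locally Lipschitz, and we only need $r'(T)\le0$ at points of differentiability.

Fix such a $T$, and write $x_0=\xi_1(T)+\ell$, $h=h_{f_T}$ and $k(t)=x_0-\xi_1(t)$. Let $t_0\in(0,T)$ be the zero of $k$. Then $h(t)>0$ exactly for $t>t_0$, and $h$ is lower semi-continuous because $R_{f_T}$ is continuous. With $\tau^*$ as in \eqref{taustar}, define on $[t_0,T]\times[0,\infty)$
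\begin{align*}
Z(t,w)&=\big(q_1+\xi_1'(T)\,\partial_xW_1\big)(t,x_0-w),\\
Y(t,w)&=\ee\big[e^{-\alpha\zeta}Z(t-\zeta,0)\one_{\{\zeta\le\tau^*\}}\big].
\end{align*}
Using the stopping time which is optimal for $T$ at neighbouring values of the parameter gives a differentiable lower bound for $r$ which touches $r$ at $T$. The derivatives agree there, so
\[
r'(T)=Y(T,w).
\]
We check the assumptions of Lemma \ref{compare} for $y=e^{\nu_0w}Y$ and $z=e^{-\nu_1w}Z$.

The function $Z$ is continuous, and it vanishes for $w\ge k(t)$, in particular for $t=t_0$. For $w<k(t)$, it solves $\partial_tZ=\frac12\partial_w^2Z-\nu_1\partial_wZ-\alpha Z$ by \eqref{lin}. This region contains $O$, because $h\le k$ on $[t_0,T]$ by Lemma \ref{mirror} and $\kappa\ge0$. So $z$ satisfies (c1). For $w<k(t)$, the sign of $Z(t,w)$ is that of
\[
(q_1/\partial_xW_1)(t,x_0-w)+\xi_1'(T).
\]
By Lemma \ref{ratios}, this expression is non-decreasing in $w$, which gives (c3). For $t=T$, it tends to $0$ as $w\uparrow k(T)$, so
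\begin{equation}\label{ZT}
Z(T,\cdot)\le0 .
\end{equation}

The function $Y$ is bounded and has the mean value property in $O$. So it is smooth there and solves $\partial_tY=\frac12\partial_w^2Y+\nu_0\partial_wY-\alpha Y$, which gives (c1) for $y$. Property (c2) and $Y(t_0,\cdot)=0$ follow from the definition. It remains to check continuity at points $(t,w)$ outside $O$.
\begin{itemize}
\item If $w=0$ and $t>t_0$, then $R_{f_T}>0$ near $(t,0)$. From nearby starting points, $\zeta$ is small and precedes $\tau^*$ with probability close to one.
\item At $(t_0,0)$, use $|Y(t',\cdot)|\le\max_{[t_0,t']}|Z(\cdot,0)|$, which tends to $0$ as $t'\downarrow t_0$.
\item If $w>0$ and $w\ge h(t)$, start from $(t',w')$ close to $(t,w)$. With probability close to one, $X_v>w$ at some time $v$ with $|t'-t|<v<\zeta$. As $h(t'-v)\le h(t)\le w$, this forces $\tau^*<\zeta$.
\end{itemize}
Lemma \ref{compare} and \eqref{ZT} now give $r'(T)=Y(T,w)\le0$.
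\end{proof}

\subsection{Proof of Theorem \ref{main} (iv)}

The function $\Theta$ is Lipschitz near $\smax(\infty)$, and $\smax(t)\to\smax(\infty)$. So, by \eqref{Theta}, there is $\delta>0$ such that, for all large $t$,
\[
\omega(t)-\omega(\infty)=\log\frac{\smax(t)}{\smax(\infty)}-\log\frac{b_1(t)}{b_1(\infty)}
\ \ge\ \delta\big(b_0(t)-b_0(\infty)\big)-\frac{b_1(t)-b_1(\infty)}{b_1(\infty)} .
\]
If $\sigma_0\sigma_1>2\alpha$, then the right-hand side is eventually positive by \eqref{small}.

Next, by part (i),
\[
\omega(\infty)<G(\infty)=\log\frac{2\alpha+\sigma_1^2}{2\alpha+\sigma_0^2}<2\log\frac{\sigma_1}{\sigma_0}.
\]
For fixed $t$, Lemma \ref{asym}(ii) gives $G(t)\sim(\sigma_1-\sigma_0)\sqrt{2t\log(1/\alpha)}$ as $\alpha\downarrow0$. The term containing $\vartheta$ in part (ii) stays bounded, and the asymptotics of $\omega(t)$ follow.

\section{Numerical Illustration and Discussion}

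We take the volatilities $\sigma_0=20\%$ and $\sigma_1=35\%$ used in \cite{AZ}, under the assumptions of Remark \ref{model}. The critical interest rate is then $\sigma_0\sigma_1/2=3.5\%$, so ordinary interest rates fall on both sides of it. With $\theta_i=2\alpha/\sigma_i^2$, equation \eqref{perp} gives
\[
\omega(\infty)=\frac{(1+\theta_0)G(\infty)-\log(\theta_0/\theta_1)}{\theta_0-\theta_1}.
\]
The table lists the perpetual quantities. Its last column is the range of the correction term in Theorem \ref{main}(ii) for a three-month put.
\begin{center}
\begin{tabular}{c|ccc|c}
$\alpha$&$b_0(\infty)/K$&$b_1(\infty)/K$&$\omega(\infty)$&correction at $t=1/4$\\\hline
$5\%$&$0.714$&$0.449$&$0.298$&$[0,\ 0.00375]$\\
$3.5\%$&$0.636$&$0.364$&$0.356$&$0$\\
$1\%$&$0.333$&$0.140$&$0.529$&$[-0.00625,\ 0]$
\end{tabular}
\end{center}

In the first two rows, $\omega(\infty)$ bounds the width of the window for every maturity. In the last row it does not. We have not determined the maturity at which $\omega(t)$ first exceeds $\omega(\infty)$. The growth in Theorem \ref{main}(iv) is slow in $1/\alpha$, so this maturity may be far longer than those traded. We also do not know whether $\omega$ has only one local maximum when $\sigma_0\sigma_1>2\alpha$.

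\subsection{Locating the Window}

Theorem \ref{main}(iii) compares the widths of the windows, and it does not say that they are nested. In fact $K_+(t)\to s_0$ as $t\downarrow0$, while $K_-(\infty)>s_0$. So a strike taken from the perpetual window lies outside the window of every sufficiently short-dated put. For given $s_0$ and $t$, the window can be located without solving a new free-boundary problem.
\begin{itemize}
\item[{\bf Step 1:}] Compute the Black--Scholes exercise levels $\bar b_0(t)$ and $\bar b_1(t)$ for unit strike.
\item[{\bf Step 2:}] The upper end of the window is $K_+(t)=s_0/\bar b_1(t)$.
\item[{\bf Step 3:}] The lower end $K_-(t)$ lies between $\bar K$ and $\bar Ke^{-(\alpha-\sigma_0\sigma_1/2)t}$, where
\[
\bar K=s_0\,\bar b_0(t)^{-\sigma_1/(\sigma_0+\sigma_1)}\,\bar b_1(t)^{-\sigma_0/(\sigma_0+\sigma_1)} .
\]
\end{itemize}
For the three-month puts in the table, this determines $K_-(t)$ to within $0.7\%$, and exactly when $\alpha=3.5\%$.

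\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{theorem}{0}\setcounter{equation}{0}

Here we work in a single Black--Scholes model, with the notation of Section 2. Let $\varphi_t$ be the centred normal density of variance $t$. By \eqref{N}, Jensen's inequality and the Black--Scholes formula at zero interest rate,
\begin{equation}\label{eur}
P(t,s)\le\ee_s(K-N_t)^+=(K-s)^++cK\int_0^t\varphi_v(x-cv)\dd v .
\end{equation}

\begin{lemma}\label{bounds}
For $t>0$ and $x>\xi(t)$:
\begin{itemize}
\item[(i)] $0<q(t,x)\le cKe^{-\alpha t}\varphi_t(x+\nu t)$;
\item[(ii)] $0<\partial_xW(t,x)\le\sigma Ke^{\sigma x}$;
\item[(iii)] $0<u(t,x)\le\exp\big(-((x-|\nu|t)^+)^2/(2t)\big)$, and $-\log u(t,x)\sim x^2/(2t)$ as $x\to\infty$, locally uniformly in $t>0$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) If $\tau$ is optimal for maturity $t+\delta$, use $\tau\wedge t$ for maturity $t$. With \eqref{eur}, this gives
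\[
P(t+\delta,s)-P(t,s)\le e^{-\alpha t}\,\ee_s\big[P(\delta,S_t)-(K-S_t)^+\big]
\le cKe^{-\alpha t}\int_0^\delta\varphi_{t+v}(x+\nu t-cv)\dd v .
\]
Divide by $\delta$ and let $\delta\downarrow0$. We know that $q\ge0$. If $q(t,x)=0$, then the strong maximum principle gives $q=0$ on $(0,t]\times\{0\}$, which contradicts $P(t,K)>0$.

(ii) We have $\partial_xW=\sigma s(1+\partial_sP)$, and $-1<\partial_sP\le0$ for $s>b(t)$ by Theorem \ref{known}(i).

(iii) Since $P$ is homogeneous of degree one in $(s,K)$, we have $u=\partial_KP$. Lowering the strike by $\delta$ lowers the discounted gain by at most $\delta$, and only on paths which go below $K$. So
\[
u\le\pp_s\big(\min_{v\le t}S_v\le K\big)\le\pp\big(\max_{v\le t}B_v\ge x-|\nu|t\big),
\]
which gives the upper bound. The lower bound $u\ge P/K\ge\frac12e^{-\alpha t}\pp_s(S_t\le K/2)$ then gives positivity and the asymptotics.
\end{proof}

\begin{lemma}\label{ratios}
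Fix $t>0$. On $(\xi(t),\infty)$, the quotient $q/u$ is non-decreasing in $x$, and $q/\partial_xW$ is non-increasing in $x$. The latter tends to $-\xi'(t)$ as $x\downarrow\xi(t)$.
\end{lemma}

\begin{proof}
Let $(g_1,g_2)$ be either $(u,q)$ or $(q,\partial_xW)$. We must show that
\[
\Phi(t,x,x')=g_1(t,x)g_2(t,x')-g_1(t,x')g_2(t,x)\ \ge0\qquad\text{for }\xi(t)<x<x' .
\]
Start independent Brownian motions $X,X'$ with drift $\nu$ from $x,x'$, and let $0<\varepsilon<t/2$. Stop when $X_v=X'_v$, or $X_v=\xi(t-v)$, or $v=t-\varepsilon$, whichever happens first. By \eqref{lin} and Lemma \ref{bounds}, the stopped process $e^{-2\alpha v}\Phi(t-v,X_v,X'_v)$ is a martingale. In the first case, it ends at zero. In the second, it ends at a non-negative value, because $g_2$ vanishes on the boundary. Therefore
\[
\Phi(t,x,x')\ge-\ee\big[g_1(\varepsilon,X'_{t-\varepsilon})\,g_2(\varepsilon,X_{t-\varepsilon})\,;\ \xi(\varepsilon)<X_{t-\varepsilon}<X'_{t-\varepsilon}\big].
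\]
The density of $(X_{t-\varepsilon},X'_{t-\varepsilon})$ at $(y,y')$, multiplied by $1+e^{\sigma y}$, is bounded uniformly in $\varepsilon$. So, for the two choices of $(g_1,g_2)$, the expectation is at most a constant times
\[
\int_{\xi(\varepsilon)}^\infty q(\varepsilon,y)\dd y\int_{\xi(\varepsilon)}^\infty u(\varepsilon,y')\dd y'
\qquad\text{or}\qquad
\int_{\xi(\varepsilon)}^\infty(y'-\xi(\varepsilon))\,q(\varepsilon,y')\dd y' ,
\]
respectively. Both tend to zero as $\varepsilon\downarrow0$, by Lemma \ref{bounds} and $\xi(0+)=0$.

At the boundary, the equation for $P$ gives $\partial_x^2W=2\alpha K$. Differentiating $\partial_xW(t,\xi(t))=0$ gives $\partial_xq=-\xi'(t)\,\partial_x^2W$ there. The limit follows from l'H\^opital's rule.
\end{proof}

\begin{lemma}\label{asym}
\begin{itemize}
\item[(i)] $t^{-1}\log(b(t)-b(\infty))\to-\rho$ as $t\to\infty$.
\item[(ii)] For fixed $t$ and $\sigma$, $\xi(t)^2\sim2t\log(1/\alpha)$ as $\alpha\downarrow0$.
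\end{itemize}
\end{lemma}

\begin{proof}
(i) Integrating $s^{-2}\partial_tP=\partial_s(\frac12\sigma^2\partial_sP+\alpha P/s)$ over $(b(t),\infty)$ gives
\[
\alpha K\Big(\frac1{b(\infty)}-\frac1{b(t)}\Big)=\frac\sigma K\,e^{-\rho t}\int_{\xi(t)}^\infty e^{-(a+c)x}\hat q(t,x)\dd x,
\qquad \hat q=e^{\nu x+\rho t}q .
\]
By Lemma \ref{bounds}(i), $\hat q\le cK\varphi_t(x)$. As $\xi$ is bounded, so is the integral for $t\ge1$. On the other hand, $\hat q$ is a positive solution of the heat equation on $[1,\infty)\times[0,n]$, for every $n$. By the maximum principle, it is at least $\delta_ne^{-\pi^2t/(2n^2)}\sin(\pi x/n)$ there, for some $\delta_n>0$. Since $n$ is arbitrary, (i) follows.

(ii) Write $b=b(t)$. Exercising at $s=b$ is at least as good as waiting until maturity. By put--call parity, this means
\[
K(e^{\alpha t}-1)\ge\ee_b(S_t-K)^+\ge K\,\pp_b(S_t\ge2K).
\]
The Gaussian tail estimate gives $\xi(t)^2\ge(2t-o(1))\log(1/\alpha)$. In particular, $2b\le K/2$ for small $\alpha$. On $(b,2b)$, we then have $\frac12\sigma^2s^2\partial_s^2P\ge\alpha P\ge\alpha K/2$. Integrating twice from $b$ gives
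\[
P(t,2b)-(K-2b)\ge(1-\log2)\,\alpha K/\sigma^2 .
\]
Put $x=\xi(t)+\sigma^{-1}\log2$. Once $x\le-\sqrt t$, the left-hand side is at most $cKt\varphi_t(x)$ by \eqref{eur}. Hence $\xi(t)^2\le(2t+o(1))\log(1/\alpha)$.
\end{proof}

\end{document}
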